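# A Short Convergence Proof for a Projected Quasi-Newton Algorithm with Nonmonotone Trust Region

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the global convergence theorem of Qian, Fu and Zhu for their nonmonotone trust region algorithm for equality constrained optimization. The hypotheses are that the iterates stay in a compact set on which the constraint gradients are independent, and that the projected model Hessians are bounded. Nonmonotonicity is handled by taking one upper limit in the acceptance test. As in the original proof, the normal subproblem uses the norm of the penalty function; an example shows that this convention cannot be dropped. With a second order correction, we also prove convergence and the superlinear rates at a Kuhn-Tucker cluster point, assuming second order sufficiency and a Dennis-Moré condition on the trial steps.

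**Key words:** trust region; nonmonotone technique; exact penalty function; superlinear convergence

## 1 Introduction

We consider the problem

$$\min\ f(x)\qquad\text{subject to } c(x)=0, \tag{1.1}$$

where $f:R^n\to R$ and $c:R^n\to R^m$ are twice continuously differentiable. Write $g=\nabla f$ and $A=[\nabla c_1,\dots,\nabla c_m]$. The Lagrangian and its Hessian are

$$L(x,\lambda)=f(x)-\lambda^Tc(x),\qquad W(x,\lambda)=\nabla^2_{xx}L(x,\lambda).$$

Projected quasi-Newton methods approximate $W$ only on the null space of $A^T$. Their local theory was developed by COLEMAN and CONN [4] and by NOCEDAL and OVERTON [12], and ZHANG and ZHU [15] globalized them with a trust region. GRIPPO, LAMPARIELLO and LUCIDI [9] introduced the test that compares a trial value with the largest of several recent values. Nonmonotone trust region methods followed in [7, 14] and, for (1.1), in ZHU [16]. QIAN, FU and ZHU [13] combined these ideas. Their main theorem [13, Theorem 3.8] is global convergence, which they complement with superlinear rates [13, Theorem 4.7].

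The analyses of the maximum test known to us follow the progress of the reference values. The proof in [13], after [9], shows that these values are monotone and tracks the indices $l(k)$ and $l(l(k)-1)$ at which they are attained. It deduces that a subsequence of the radii tends to zero, and then extends this to all radii. For related methods, one can instead prove a decrease over blocks of iterations [6, 11] or construct a corrected maximum that decreases at each success [8]. These arguments can also give rates or complexity bounds.

For convergence, none of this is needed. A bounded sequence cannot satisfy

$$\varphi_{k+1}\le\max_{0\le j\le M}\varphi_{k-j}-a,\qquad a>0,$$

for all large $k$, because its upper limit $\ell$ would satisfy $\ell\le\ell-a$. Reasoning of this kind is familiar for iterations with delays (compare [2]); here it replaces the whole nonmonotone part of the analysis. We also estimate both components of the step with one scaling factor, which removes the usual case distinctions. What remains is Taylor's formula and the classical lower bound on the radius [5, Chapter 6]. No result of the cited works is assumed.

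Section 2 states the algorithm. Section 3 proves the main theorem, and Section 4 proves the local results.

## 2 Algorithm

Let $\|\cdot\|$ denote the Euclidean norm. Where $A(x)$ has full column rank, put

$$Y=A(A^TA)^{-1},\qquad \lambda=Y^Tg,\qquad P=I-YA^T,\qquad s^*=-Yc.$$

A subscript $k$ denotes evaluation at $x_k$. The point $x_k$ is a Kuhn-Tucker point exactly when $P_kg_k=0$ and $c_k=0$.

Given a symmetric matrix $B_k$ and a radius $\Delta_k$, the trial step is $p_k=d_k+s_k$, where $d_k$ and $s_k$ solve

$$(S_k)\qquad \min\ g_k^Td+\tfrac12d^TB_kd\quad\text{subject to } A_k^Td=0,\ \|d\|\le\Delta_k,$$

$$(P_k)\qquad \min\ \|c_k+A_k^Ts\|_1\quad\text{subject to } \|s\|\le\Delta_k.$$

As in [13], the solution $s_k=s_k^*$ is taken whenever $\|s_k^*\|\le\Delta_k$.

The penalty function is $\varphi(x,\rho)=f(x)+\rho\|c(x)\|_1$. Fix $\tau>0$ and $\alpha>0$ with $\|c(x)\|_1\ge\alpha\|c(x)\|$, for example $\alpha=1$. With $a_k=(\|g_k\|+\tau)\|Y_k\|$, set

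$$\rho_k=\begin{cases}\rho_{k-1},&\text{if }\rho_{k-1}\ge\max\{\|\lambda_k\|_\infty,a_k\}+\tau,\\ \max\{\rho_{k-1},\|\lambda_k\|_\infty,a_k/\alpha\}+\tau,&\text{otherwise.}\end{cases} \tag{2.1}$$

Since $\|c_k\|_1\ge\max\{1,\alpha\}\|c_k\|$, either branch gives

$$(\rho_k-\tau)\|c_k\|_1\ge\|g_k\|\,\|s_k^*\|,\qquad \rho_k-\tau\ge\|\lambda_k\|_\infty. \tag{2.2}$$

The predicted reduction is $\mathrm{Pred}_k=T_k+N_k$, where

$$T_k=-g_k^Td_k-\tfrac12d_k^TB_kd_k,\qquad N_k=\rho_k\big(\|c_k\|_1-\|c_k+A_k^Ts_k\|_1\big)-g_k^Ts_k.$$

Put $\varphi_k=\varphi(x_k,\rho_k)$. The actual and relaxed reductions at the trial point $z_k=x_k+p_k$ are

$$\mathrm{Ared}_k=\varphi_k-\varphi(z_k,\rho_k),\qquad \overline{\mathrm{Ared}}_k=\max_{0\le j\le m(k)}\varphi_{k-j}-\varphi(z_k,\rho_k).$$

**Algorithm**

Fix $0<\mu<\eta<1$, $0<\gamma_0\le\gamma_1<1<\gamma_2$ and an integer $M\ge0$.

Step 0: Choose $x_0$, $B_0$, $\Delta_0>0$ and $\rho_{-1}>0$. Put $k=0$ and $m(0)=0$.

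Step 1: Compute $d_k$ and $s_k$. Stop if both vanish.

Step 2: Compute $\rho_k$ and the three reductions.

Step 3: If $\overline{\mathrm{Ared}}_k<\mu\,\mathrm{Pred}_k$, reject the trial, replace $\Delta_k$ by a number in $[\gamma_0\Delta_k,\gamma_1\Delta_k]$, and go to Step 1.

Step 4: Put $x_{k+1}=z_k$. Take $\Delta_{k+1}\in[\Delta_k,\gamma_2\Delta_k]$ if $\mathrm{Ared}_k\ge\eta\,\mathrm{Pred}_k$, and $\Delta_{k+1}\in[\gamma_1\Delta_k,\Delta_k]$ otherwise.

Step 5: Choose $B_{k+1}$ and $0\le m(k+1)\le\min\{m(k)+1,M\}$. Increase $k$ by one and go to Step 1.

Lemma 3.1 shows that $\mathrm{Pred}_k\ge0$, so these are the ratio tests of [13] with the denominators cleared. Call a trial *very successful* if $\mathrm{Ared}_k\ge\eta\,\mathrm{Pred}_k$. Such a trial is accepted, because $\overline{\mathrm{Ared}}_k\ge\mathrm{Ared}_k$, and it does not reduce the radius.

**Remark 2.1** In [13] the objective of $(P_k)$ is printed with the Euclidean norm, but inequality (3.5) there uses optimality in the $l_1$ norm. We follow the proof, because with mismatched norms the method can stall at an infeasible point.

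For example, take $f=0$, $c(x)=(x^1,x^2-2x^1)$, $x_0=(5/4,2)$, $\Delta_0=\Delta_1=1/4$, $m(1)=1$ and $\rho_{-1}$ large. The Euclidean subproblem leads to $x_1=(1,2)$ and lowers $\|c\|_1$ from $7/4$ to $1$. At $x_1$, its solution for any radius at most $1/4$ is $s=-(\nu+1,2)/(\nu^2+6\nu+1)$, with a multiplier $\nu>1$. Hence

$$\|c(x_1+s)\|_1=1+\frac{\nu-1}{\nu^2+6\nu+1}\in(1,7/4).$$

Thus $\mathrm{Pred}_1<0<\overline{\mathrm{Ared}}_1$, and the ratio test of [13] rejects every further trial.

## 3 Global convergence

We use the following parts of Assumptions 1–3 of [13]. Lipschitz continuity of the Hessians is not required.

**Assumption 1** The iterates lie in a compact set $X$.

**Assumption 2** $A(x)$ has full column rank on $X$.

**Assumption 3** There is $b$ such that $\|P_kB_kP_k\|\le b$ for all $k$.

By continuity, $g_k$, $Y_k$, $\lambda_k$ and $s_k^*$ are bounded, and so is the threshold in (2.1). The penalty parameter changes only when it is below that threshold, and then it rises by at least $\tau$. Hence $\rho_k$ equals a constant $\bar\rho$ for large $k$, and $\{\varphi_k\}$ is bounded.

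We measure stationarity by

$$\chi_k=\tfrac12\|P_kg_k\|^2+\tau\|c_k\|_1.$$

The two lemmas below apply to every trial, accepted or not. We omit the index $k$ in their proofs.

**Lemma 3.1** Under Assumptions 1–3, there is $C_1>0$ such that

$$\mathrm{Pred}_k\ge\chi_k\min\{1,\Delta_k\}/C_1. \tag{3.1}$$

**Proof** Let $t$ be the largest number in $[0,1]$ with $t\|s^*\|\le\Delta$. Then $\|s\|\le t\|s^*\|$. Since $ts^*$ is feasible for $(P_k)$, we also have $\|c+A^Ts\|_1\le(1-t)\|c\|_1$. By (2.2),

$$N\ge t\big(\rho\|c\|_1-\|g\|\,\|s^*\|\big)\ge t\tau\|c\|_1. \tag{3.2}$$

Let $C_1$ be an upper bound for $1$, $b$ and all $\|g_k\|$, $\|s_k^*\|$, and put $\theta=\min\{1,\Delta\}/C_1$. Then $\theta\le t$, $\theta b\le1$, and $-\theta Pg$ is feasible for $(S_k)$. Therefore

$$T\ge\theta\|Pg\|^2-\tfrac12\theta^2b\|Pg\|^2\ge\tfrac12\theta\|Pg\|^2.$$

Adding (3.2) gives $\mathrm{Pred}\ge\theta\chi$. □

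**Lemma 3.2** Under Assumptions 1–3, there is $C_2>0$ such that

$$|\mathrm{Pred}_k-\mathrm{Ared}_k|\le C_2\Delta_k^2\qquad\text{whenever }\Delta_k\le1. \tag{3.3}$$

**Proof** Since $A^Ts=A^Tp$,

$$\mathrm{Pred}-\mathrm{Ared}=\big[f(x+p)-f-g^Tp\big]+\rho\big[\|c(x+p)\|_1-\|c+A^Tp\|_1\big]-\tfrac12d^TBd.$$

We have $\|p\|\le2\Delta\le2$, and the second derivatives are bounded within distance $2$ of $X$. So both brackets are $O(\Delta^2)$ by Taylor's formula. Finally, $\rho$ is bounded and $|d^TBd|\le b\Delta^2$. □

**Theorem 3.3** ([13, Theorem 3.8]) Let Assumptions 1–3 hold. At an iterate that is not a Kuhn-Tucker point, the algorithm accepts a step after finitely many trials. If the sequence $\{x_k\}$ is infinite, then

$$\liminf_{k\to\infty}\big(\|P_kg_k\|+\|c_k\|\big)=0. \tag{3.4}$$

**Proof** Given $\kappa>0$, put $\delta=\min\{1,(1-\eta)\kappa/C_2\}$. If $\chi_k\ge C_1\kappa$ and $\Delta_k\le\delta$, the two lemmas give

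$$\mathrm{Pred}_k-\mathrm{Ared}_k\le C_2\Delta_k^2\le(1-\eta)\kappa\Delta_k\le(1-\eta)\mathrm{Pred}_k,$$

so the trial is very successful. The first assertion follows, since (3.1) excludes stopping when $\chi_k>0$, and each rejection multiplies the radius by at most $\gamma_1<1$.

Suppose that (3.4) fails. Then there are $\kappa>0$ and $K$ such that $\chi_k\ge C_1\kappa$ and $\rho_k=\bar\rho$ for $k\ge K$. From iteration $K$ on, a radius at most $\delta$ is never reduced, and a larger one is multiplied by at least $\gamma_0$. So the radii stay above some $\delta'\in(0,1]$. By (3.1) and the acceptance test,

$$\varphi_{k+1}\le\max_{0\le j\le m(k)}\varphi_{k-j}-\mu\kappa\delta',\qquad k\ge K.$$

Let $\ell=\limsup\varphi_k$, which is finite. Since $k-m(k)\to\infty$, taking upper limits gives $\ell\le\ell-\mu\kappa\delta'$, a contradiction. □

## 4 Local convergence

Following [13], we now add a second order correction. The trial point becomes

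$$z_k=x_k+p_k+v_k,\qquad v_k=-Y_kr_k,\qquad r_k=c(x_k+p_k)-c_k-A_k^Tp_k, \tag{4.1}$$

and $\mathrm{Pred}_k$ is unchanged. For $\Delta_k\le1$ we have $v_k=O(\Delta_k^2)$, so $\mathrm{Ared}_k$ changes by $O(\Delta_k^2)$. Thus Lemma 3.2 and Theorem 3.3 also hold for the corrected algorithm.

Throughout this section, $\{x_k\}$ is an infinite sequence generated by the corrected algorithm, and $W_k=W(x_k,\lambda_k)$.

**Assumption 4** $x_*$ is a cluster point of $\{x_k\}$ and a Kuhn-Tucker point, with multiplier $\lambda_*$.

**Assumption 5** $W_*=W(x_*,\lambda_*)$ is positive definite on the null space of $A_*^T$.

**Assumption 6** There are $\varepsilon_k\to0$ such that every trial at iteration $k$ satisfies $\|P_k(B_k-W_k)d_k\|\le\varepsilon_k\|d_k\|$.

These are Assumptions 4–6 of [13] with two points made explicit. First, the rates cannot hold unless $x_*$ is related to the iterates. We ask only that it be a cluster point, and Theorem 3.3 shows that a Kuhn-Tucker cluster point exists. Second, $d_k$ in Assumption 6 is any step computed in Step 1.

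Put $e_k=x_k-x_*$. Below, $O$ and $o$ refer to the joint limit $k\to\infty$, $e_k\to0$, uniformly in the radius.

**Lemma 4.1** Under Assumptions 1–6, $\|d_k\|+\|s_k\|+\|v_k\|=O(\|e_k\|)$. Moreover, every trial with $k$ large enough and $\|e_k\|$ small enough is very successful.

**Proof** Omit the index $k$. By Assumptions 5 and 6 and the continuity of $P$ and $W$, there is $\sigma>0$ such that $d^TBd\ge\sigma\|d\|^2$ for these trials. Since $d$ minimizes the model on the segment $[0,d]$, we have $g^Td+d^TBd\le0$. Consequently

$$\sigma\|d\|\le\|Pg\|,\qquad T\ge\tfrac12\sigma\|d\|^2.$$

Also $\|s\|\le t\|s^*\|\le t\|Y\|\,\|c\|_1$, with $t$ as in (3.2). The functions $Pg$ and $c$ are continuously differentiable near $x_*$ and vanish there, and $v=O(\|p\|^2)$. This proves the first assertion. With (3.2), the same inequalities give a constant $\xi>0$ such that

$$\mathrm{Pred}\ge\xi\big(\|d\|^2+\|s\|\big). \tag{4.2}$$

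By (4.1), $A^Tv=-r$ and

$$g^Tv=-\lambda^Tr=-\tfrac12\sum_i\lambda^ip^T\nabla^2c_i(x)p+o(\|p\|^2).$$

Taylor's formula at $x$ therefore yields

$$c(z)=c+A^Tp+o(\|p\|^2),\qquad f(z)=f+g^Tp+\tfrac12p^TWp+o(\|p\|^2).$$

Since $p^TWp=d^TWd+o(\|s\|)$, Assumption 6 gives

$$\mathrm{Pred}-\mathrm{Ared}=\tfrac12\big(p^TWp-d^TBd\big)+o(\|p\|^2)=o\big(\|d\|^2+\|s\|\big).$$

Comparison with (4.2) proves the second assertion. □

The next theorem corresponds to Theorems 4.5 and 4.6 of [13]. Its proof combines the classical exactness argument for penalty functions [10] with the capture argument of [1, Section 1.2].

**Theorem 4.2** Under Assumptions 1–6, $x_k\to x_*$. Hence $\|P_kg_k\|+\|c_k\|\to0$, and all trials are very successful for large $k$.

**Proof** Write $\varphi(x)=\varphi(x,\bar\rho)$. Passing to the limit along a subsequence in (2.2) gives $\bar\rho\ge\|\lambda_*\|_\infty+\tau$. So $\varphi(x)\ge L(x,\lambda_*)+\tau\|c(x)\|_1$, and

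$$\varphi(x_*+h)-\varphi(x_*)\ge\tfrac12h^TW_*h+\tau\|c(x_*+h)\|_1+o(\|h\|^2)\qquad(h\to0).$$

Suppose the left side is nonpositive along a sequence of nonzero $h\to0$. We may assume $h/\|h\|\to w$. Dividing by $\|h\|$ gives $A_*^Tw=0$, and dividing by $\|h\|^2$ gives $w^TW_*w\le0$. This contradicts Assumption 5, so $x_*$ is a strict local minimizer of $\varphi$.

By Lemma 4.1, there is $\Gamma>1$ such that $\|e_{k+1}\|\le\Gamma\|e_k\|$ and $\varphi(x_{k+1})\le\varphi(x_k)$ whenever $k$ is large and $\|e_k\|$ is small. For small $\varepsilon>0$, let $\omega>\varphi(x_*)$ be the minimum of $\varphi$ on the shell $\varepsilon\le\|x-x_*\|\le\Gamma\varepsilon$, and put

$$U=\{x:\|x-x_*\|<\varepsilon,\ \varphi(x)<\omega\}.$$

For large $k$, $x_k\in U$ then implies $x_{k+1}\in U$. Since $U$ is a neighbourhood of the cluster point $x_*$, it contains all late iterates. As $\varepsilon$ is arbitrary, $x_k\to x_*$. The other claims follow from continuity and Lemma 4.1. □

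One-step superlinear convergence of an intermediate sequence, as in the first limit below, was studied for methods of this type by BYRD [3].

**Theorem 4.3** ([13, Theorem 4.7]) Under Assumptions 1–6,

$$\lim_{k\to\infty}\frac{\|x_k+p_k-x_*\|}{\|x_{k-1}+p_{k-1}-x_*\|}=0,\qquad \lim_{k\to\infty}\frac{\|x_{k+1}-x_*\|}{\|x_{k-1}-x_*\|}=0. \tag{4.3}$$

**Proof** By Theorem 4.2 the radii are eventually nondecreasing, while $d_k\to0$ and $s_k^*\to0$. So both trust region bounds are eventually inactive, and

$$P_k(g_k+B_kd_k)=0,\qquad A_k^Tp_k=-c_k,\qquad v_k=-Y_kc(x_k+p_k).$$

Put $u_k=e_k+p_k$, which is $O(\|e_k\|)$. We have

$$P_kg_k=P_k(g_k-A_k\lambda_*)=P_kW_*e_k+o(\|e_k\|),\qquad P_kB_kd_k=P_kW_*d_k+o(\|e_k\|).$$

It follows that

$$P_kW_*u_k=P_kW_*s_k+o(\|e_k\|),\qquad A_k^Tu_k=A_k^Te_k-c_k=o(\|e_k\|).$$

Replacing $P_k,A_k$ on the left by $P_*,A_*$ costs $o(\|e_k\|)$. The linear map $u\mapsto(P_*W_*u,A_*^Tu)$ is injective by Assumption 5. Hence

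$$\|u_k\|=O(\|c_k\|)+o(\|e_k\|). \tag{4.4}$$

Next, $v_k=-Y_kc(x_*+u_k)=O(\|u_k\|)$. Therefore

$$e_{k+1}=u_k+v_k=O(\|u_k\|),\qquad c_{k+1}=c(x_k+p_k)+A_k^Tv_k+o(\|v_k\|)=o(\|u_k\|). \tag{4.5}$$

Substituting (4.5) into (4.4) at index $k+1$ gives $\|u_{k+1}\|=o(\|u_k\|)$. Then

$$\|e_{k+1}\|=O(\|u_k\|)=o(\|u_{k-1}\|)=o(\|e_{k-1}\|).$$

Finally, the denominators in (4.3) are nonzero for large $k$. Indeed, $u_k=0$ would force $e_{k+1}=0$, and $e_k=0$ would stop the algorithm by Lemma 4.1. □

The proofs use the memory rule only through $0\le m(k)\le k$ and $k-m(k)\to\infty$, and they never use the expansion bound $\gamma_2$. All three theorems therefore remain valid for any such memory lengths, bounded or not, and with arbitrary enlargement of the radius after very successful trials.
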